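# Square Loss or Cross-Entropy: Sharp Thresholds for the Influence of Task Formulation on ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, a linear classifier can be exactly the same whether it is trained on the square loss or on the cross-entropy loss. We find the dimension at which this happens for two-layer ReLU networks of unbounded width, whose features are learned. For $n$ Gaussian inputs in dimension $d$ and a fixed number $k$ of balanced classes, the minimum-norm interpolant and the max-margin network coincide above the sharp threshold $d=2(1-1/k)\,n\log n$. Their common solution has $k$ neurons, and it shows exact neural collapse above a second threshold, $d=2n\log n$. When there are many classes, as after fine binning of a regression target, the threshold becomes $d=kn/(2\pi)$. At any constant fraction of this dimension the square loss still selects the collapsed network, but the cross-entropy loss does not.

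## 1 INTRODUCTION

A classifier can be trained by minimizing the cross-entropy loss, or by regressing onto a code for the labels with the square loss. The two methods often perform alike (Hui and Belkin, 2021). For over-parameterized models, this raises the question of when they select the same predictor.

For linear models the answer is known as *support vector proliferation*. Muthukumar et al. (2021) and Hsu et al. (2021) showed that the max-margin classifier equals the minimum-norm interpolant when $d\gtrsim n\log n$. Ardeshir et al. (2021) proved that the threshold for isotropic Gaussian data is $2n\log n$. Wang et al. (2021) treated $k$ classes, under sufficient conditions that grow at least like $kn\log n$. These proofs use the closed form of the interpolant for a fixed set of features.

To our knowledge, no such threshold was known for networks that learn their features. Explicit solutions exist for whitened, orthogonal and orthogonally separable data (Ergen and Pilanci, 2021; Boursier et al., 2022; Phuong and Lampert, 2021). The closest results concern nearly orthogonal data with two classes and a fixed output layer. Frei et al. (2023) describe the max-margin solution for leaky ReLUs, and Kou et al. (2023) show that gradient descent equalizes the margins. For Gaussian inputs, near orthogonality requires $d\gtrsim n^2$. Lai et al. (2026) compare gradient descent with the minimum-norm interpolant in high-dimensional ReLU regression. Hong and Ling (2024) study neural collapse (Papyan et al., 2020) in shallow networks, with a penalty on the hidden features instead of the input weights.

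Our starting point is the work of Stewart et al. (2023) on binning in dimension one. They write regression and classification as two cases of one problem over vector-valued measures. Both cases then have the same dual constraint, which certifies that a solution found on a small set of features is optimal among all features. We carry this idea to high dimension. In their setting the constraint can be checked at finitely many kinks. In ours it is a non-concave inequality on a sphere, and proving it is the main work of the paper.

### 1.1 Contributions

- For any fixed number of classes and any class proportions, we find the sharp dimension above which the two formulations select the same network. We also find the sharp dimension above which that network is collapsed.
- For $\log^{10}n\le k\le n/\log^{10}n$ balanced classes, we prove that the threshold is $kn/(2\pi)$. We determine the regression solution on both sides of it.

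The results allow bias terms, and labels obtained by binning a function of a few directions of the input.

### 1.2 Limitations

We study global solutions of the two implicit bias problems, and do not prove that gradient descent reaches them. Regression is onto class codes, not onto the unbinned scalar target. We do not treat dimensions of smaller order than the thresholds, or values of $k$ outside the two ranges above. For $k=2$ below the threshold, we prove that the solution sets differ, but not that they are disjoint.

### 1.3 Notation

Let $L=\log n$, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and $\mathbf 1$ their sum. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $A_i$ for row $i$ of a matrix $A$. Constants $C$ may change from line to line and do not depend on $n$. We take $n$ large, all $O(\cdot)$ and $o(\cdot)$ terms are uniform, and "w.h.p." means with probability tending to one.

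We use Hoeffding's inequality, Gaussian concentration for Lipschitz functions, and two standard matrix bounds (see Vershynin, 2018). The singular values of a standard Gaussian $N\times N'$ matrix, $N\ge N'$, lie in $\sqrt N\pm(\sqrt{N'}+t)$ with probability at least $1-2e^{-t^2/2}$. An $n\times k$ matrix with $k\le n$ and independent, centered, uniformly sub-Gaussian entries has norm $O(\sqrt n)$ w.h.p.

## 2 DATA WITH BINNED LABELS

The inputs are $x_i=d^{-1/2}(\xi_i,g_i)$ for $i\in[n]$, where the $g_i\sim\mathcal N(0,I_d)$ are independent. The labels $y_i\in[k]$ and the vectors $\xi_i$ are deterministic, with
$$\max_i\|\xi_i\|^2\le CL,\qquad \sum_i\|\xi_i\|^2\le Cn .$$
Taking $\xi_i=0$ gives the Gaussian model of Ardeshir et al. (2021), and a coordinate equal to one supplies a bias. The model also covers Gaussian inputs whose labels bin a function of a fixed number of linear projections: place these projections in $\xi_i$ and condition on them. The factor $d^{-1/2}$ only rescales the solutions.

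Let $I_c=\{i:y_i=c\}$, $n_c=|I_c|$ and $m=\max_c n_c$. We consider two regimes as $n\to\infty$.

- **Fixed number of classes.** Here $k\ge2$ is fixed, $n_c/n\to\rho_c>0$, and $d/(nL)\to\tau\in(0,\infty]$. We set $\rho=\max_c\rho_c$.
- **Many classes.** Here $n_c=m$ for all $c$, $\min(k,m)\ge L^{10}$, and $d/(kn)\to\tau\in(0,\infty]$.

Let $K=(x_i^Tx_j)_{ij}$ and $\varepsilon=6\sqrt{n/d}\to0$. By the singular value bound, $\|K-I\|\le\varepsilon$ w.h.p. We work on this event throughout.

## 3 NEURAL NETWORKS AND IMPLICIT BIAS

A network is an $\mathbb R^k$-valued measure $\nu$ on the unit sphere of the input space. Its output and cost are
$$F_\nu(x)=\int (w^Tx)_+\,d\nu(w),\qquad \|\nu\|_{TV}=\int\|d\nu(w)\| .$$
This cost is the one induced by weight decay on both layers. The two problems below arise from vanishing weight decay and, under further assumptions, from gradient flow (Wei et al., 2019; Chizat and Bach, 2020; Boursier et al., 2022).

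### 3.1 Regression

Encode class $c$ by the centered one-hot vector $u_c=e_c-\mathbf 1/k$, whose norm is $\kappa=\sqrt{1-1/k}$. The regression problem is
$$\min_\nu\|\nu\|_{TV}\quad\text{subject to}\quad F_\nu(x_i)=u_{y_i}\quad\forall i. \tag{R}$$

### 3.2 Classification

The classification problem is
$$\min_\nu\|\nu\|_{TV}\quad\text{subject to}\quad (e_{y_i}-e_l)^TF_\nu(x_i)\ge1\quad\forall i,\ \forall l\ne y_i. \tag{C}$$
We call the left-hand sides *margins*. A measure feasible for (R) has all margins equal to one, so it is feasible for (C).

## 4 RE-PARAMETERIZATION

Let $W=(w_1,\dots,w_k)$ be nonzero vectors in the span of the inputs. Put $r_l=\|w_l\|$ and $\hat w_l=w_l/r_l$. Our candidate solutions are the networks
$$\nu_W=\sum_l r_lu_l\,\delta_{\hat w_l},\qquad F_{\nu_W}(x)=\sum_l u_l(w_l^Tx)_+ .$$
We describe $W$ by three $n\times k$ matrices:
$$w_l=\sum_i\beta_{il}x_i,\qquad z_{il}=w_l^Tx_i,\qquad \theta=z-\beta=(K-I)\beta .$$
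Thus $\theta$ measures the interference between data points. Point $i$ is *pure* if $z_{iy_i}=1$ and $z_{il}\le0$ for $l\neq y_i$. The network is *collapsed* if all points are pure. Its hidden layer then maps all of class $c$ to $e_c$.

We will choose $W$ through *quadratic problems*, defined as follows. Take $\Lambda\subseteq[k]$ with $|\Lambda|\le C$, and weights $\omega_l\in[1/C,C]$. Equip $\mathbb R^\Lambda$ with the norm $\|v\|_\omega^2=\sum_l\omega_lv_l^2$. Let $E_{il}=\mathbb 1(y_i=l)$ for $l\in\Lambda$. Take closed convex sets $\mathcal D_i\subseteq\mathbb R^\Lambda$ whose point of least norm is $E_i$. The problem is to minimize $\sum_{l\in\Lambda}\omega_l\|w_l\|^2$ subject to $z_i\in\mathcal D_i$ for all $i$.

**Lemma 4.1.** *In either regime, the following hold.*

1. *At the solution of a quadratic problem, $z_i$ is the $\|\cdot\|_\omega$-projection of $\theta_i$ onto $\mathcal D_i$, and $\|\beta-E\|_F+\|z-E\|_F\le C\varepsilon\sqrt m$.*
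2. *The data can be coupled with independent standard Gaussians $(\gamma_{il})_{i\in[n],l\in[k]}$ such that, for any deterministic family of $n^{O(1)}$ quadratic problems, w.h.p. all solutions satisfy*
$$\big|\theta_{il}-\sqrt{n_l/d}\,\gamma_{il}\big|\le C\varepsilon\big(\|E_i\|+\sqrt{mL/d}\big)+C\sqrt{L/d}\qquad\forall i,\ \forall l\in\Lambda .$$

The proof is in Appendix A. It is a leave-one-out argument, in the manner of El Karoui et al. (2013). We also use that $\max|\gamma_{il}|\le3\sqrt L$ w.h.p.

## 5 SHARP THRESHOLDS

**Theorem 5.1 (fixed number of classes).** *Let $d/(n\log n)\to\tau$. The following hold w.h.p.*

1. *If $\tau>2(k-1)\rho$, then (R) and (C) have the same unique solution, of the form $\nu_W$. It is collapsed if $\tau>2k\rho$, and it is not collapsed if $\tau<2k\rho$.*
2. *If $\tau<2(k-1)\rho$, then some solution of (C) is infeasible for (R). For $k\ge3$, every solution of (C) is infeasible for (R).*

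**Theorem 5.2 (many classes).** *Let $d/(kn)\to\tau$. The following hold w.h.p.*

1. *For every $\tau>0$, problem (R) has a unique solution, which is a collapsed network $\nu_W$.*
2. *If $\tau>1/(2\pi)$, this network is also the unique solution of (C).*
3. *If $\tau<1/(2\pi)$, the value of (C) is strictly smaller than that of (R), so the problems share no solution.*

**Remark:** For two balanced classes the threshold is $n\log n$, half of the linear one. Both theorems come from one trade-off. Classification may raise all pre-activations at a point by the same amount. This costs norm at the point's own neuron, and saves norm at the neurons that were being held at zero there. Regression tolerates this move only if all $k$ neurons become active, because $\sum_lu_l=0$.

### 5.1 An Outline for the Proofs

1. Lemma 5.3 gives conditions under which $\nu_W$ is the unique solution of either problem.
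2. In each regime we choose $W$ by convex optimization, and build a dual solution from its multipliers.
3. Propositions 1 and 2 control the dual constraint on the whole sphere.
4. Lemma 4.1 turns the remaining sign conditions into statements about independent Gaussians.

### 5.2 A Common Certificate

For $A\in\mathbb R^{n\times k}$ with $A_{iy_i}=0$, define
$$\alpha_i=\sum_lA_{il}(e_{y_i}-e_l),\qquad G(w)=\kappa\sum_i\alpha_i(w^Tx_i)_+ .$$
Note that $\alpha_i\perp\mathbf 1$. Consider the following conditions.

- (i) $G(\hat w_c)=u_c/\kappa$ for all $c$. Equivalently, $\sum_i\alpha_i(z_{ic})_+=r_cu_c/\kappa^2$.
- (ii) $\|G(w)\|<1$ for every unit vector $w\notin\{\hat w_1,\dots,\hat w_k\}$.
- (iii) $A\ge0$, and $A_{il}=0$ whenever the margin of $\nu_W$ at $(i,l)$ exceeds one.

The next lemma is the duality argument of Stewart et al. (2023), with uniqueness added.

**Lemma 5.3.** *Suppose that every class has a pure point, and that (i) and (ii) hold. If $\nu_W$ is feasible for (R), it is the unique solution of (R). If it is feasible for (C) and (iii) holds, it is the unique solution of (C).*

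*Proof.* In either case, and without using (ii), every feasible $\nu$ satisfies
$$\|\nu_W\|_{TV}=\kappa\sum_i\alpha_i^TF_{\nu_W}(x_i)\le\kappa\sum_i\alpha_i^TF_\nu(x_i)=\int G^Td\nu. \tag{1}$$
By (i) and (ii), the last term is at most $\|\nu\|_{TV}$. Equality throughout forces $\nu=\sum_cm_cr_cu_c\delta_{\hat w_c}$ with $m_c\ge0$ and $\sum_c m_cr_c=\sum_c r_c$. At a pure point of class $c$ the output is $m_cu_c$, so $m_c\ge1$. Hence every $m_c$ equals one. ∎

### 5.3 A Fixed Number of Classes

Let $W$ minimize $\sum_l\|w_l\|$ subject to
$$z_{iy_i}\ge1,\qquad z_{iy_i}-z_{il}\ge1\quad(l\ne y_i). \tag{2}$$
Then $\nu_W$ is feasible for (C). The constraints give $r_c^2\ge n_c/(1+\varepsilon)$, and the choice $z=E$ gives $\sum_c r_c\le\sum_c\sqrt{n_c/(1-\varepsilon)}$. Hence $r_c=\sqrt{n_c}\,(1+O(\varepsilon))$.

Since $\|v\|^2/r\ge2\|v\|-r$, this $W$ also solves the quadratic problem with constraints (2) and weights $\omega_l=\sqrt n/r_l\to\rho_l^{-1/2}$. These weights are random, so we apply Lemma 4.1 on a grid of weights of mesh $n^{-3}$. By strong convexity, rounding the weights changes $W$, and hence $\theta$, by $O(1/n)$. With $\varphi_{il}=\omega_l\theta_{il}$ we obtain, w.h.p.,
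$$\varphi_i=\sqrt{n/d}\,\gamma_i+o(1),\qquad\max_i\|\varphi_i\|^2\le2/\tau+o(1). \tag{3}$$
In particular, the entries of $\theta$, $z$ and $\beta$ are bounded.

Put $b_{il}=\beta_{il}/r_l$, so that $\sqrt n\,b_{il}=\omega_lz_{il}-\varphi_{il}$. For $i\in I_c$, the optimality conditions read
$$b_i=s_ie_c+\sum_{l\ne c}\mu_{il}(e_c-e_l),\qquad s_i,\mu_{il}\ge0 .$$
If $s_i>0$, then $z_{ic}=1$, so $i$ is pure. If $\mu_{il}>0$, then $z_{il}=z_{ic}-1\ge0$. Note that $s_i=\mathbf 1^Tb_i$. By Lemma 4.1,
$$\sum_i\big\|b_i-e_{y_i}/\sqrt{n_{y_i}}\big\|^2=O(\varepsilon^2). \tag{4}$$
Therefore at least half of each class is pure, and $S_c:=\sum_{i\in I_c}s_i=\sqrt{n_c}\,(1+O(\varepsilon))$.

We now distribute each $s_i$ among the other classes so that (i) holds exactly. Define
$$q_c=\frac1{S_c}\Big(\sum_ib_i(z_{ic})_+-\frac{r_cu_c}{\kappa^2}\Big).$$
Since $b_{ic}\ne0$ implies $z_{ic}\ge0$, we have $\sum_ib_{ic}(z_{ic})_+=\hat w_c^Tw_c=r_c$, and so $q_{cc}=0$. Since $s_i(z_{ic})_+=s_i\mathbb 1(y_i=c)$, we have $\mathbf 1^Tq_c=1$. By (4) and Lemma 4.1, $q_{cl}=1/(k-1)+O(\varepsilon)\ge1/k$ for $l\ne c$.

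Set $A_{il}=\mu_{il}+s_iq_{y_il}$ for $l\neq y_i$, so that $\alpha_i=b_i-s_iq_{y_i}$. Conditions (i) and (iii) hold by construction.

**Proposition 1.** *Fix $\eta\in(0,1)$. Let $\mathcal B=\{i:\theta_{iy_i}<-1+\eta\}$ and $\operatorname{dist}(w)=\min_c\|w-\hat w_c\|$. There is a constant $C$, depending on $\eta$, such that w.h.p. every unit vector $w$ satisfies*
$$\|G(w)\|\le1-\operatorname{dist}(w)^2/C+C|\mathcal B|/n .$$

The proof is in Appendix B.

**Proof of Theorem 5.1.** Let $\tau>2(k-1)\rho$. By (3), $|\theta_{iy_i}|\le\sqrt{2\rho/\tau}+o(1)$, so $\mathcal B$ is empty for small $\eta$. Then (ii) holds, and $\nu_W$ is the unique solution of (C).

Suppose that $i\in I_c$ has $s_i=0$, and let $M=\{c\}\cup\{l:\mu_{il}>0\}$. Then $\sum_{l\in M}b_{il}=0$, so
$$\sum_{l\in M}\varphi_{il}=\sum_{l\in M}\omega_lz_{il}\ge\omega_c .$$
Cauchy–Schwarz and (3) give $|M|\,(2/\tau+o(1))\ge1/\rho$. This forces $M=[k]$. Hence $z_i=e_c+t\mathbf 1$ for some $t\ge0$, and $F_{\nu_W}(x_i)=u_c$. Pure points are interpolated as well. Thus $\nu_W$ is feasible for (R), and is its unique solution. If $\tau>2k\rho$, even $M=[k]$ is impossible, so all points are pure.

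In the other direction, take any $i\in I_c$ and any $M\ni c$. We have $\sum_{l\in M}b_{il}\ge s_i\geq0$, and $z_{il}\le z_{ic}-1$ for $l\ne c$. Therefore
$$(z_{ic}-1)\sum_{l\in M}\omega_l\ \ge\ \sum_{l\in M}\varphi_{il}-\omega_c. \tag{5}$$
For $\tau<\infty$ and a fixed nonempty open convex set $\mathcal O\subseteq\mathbb R^k$, the number of $i\in I_c$ with $\sqrt{n/d}\,\gamma_i\in\mathcal O$ is binomial, with mean
$$n^{\,1-\frac\tau2\inf_{\varphi\in\mathcal O}\|\varphi\|^2+o(1)}. \tag{6}$$
Take $\rho_c=\rho$, $M=[k]$ and $\mathcal O=\{\mathbf 1^T\varphi>\rho^{-1/2}+\eta\}$. If $\tau<2k\rho$ and $\eta$ is small, the exponent is positive. By (5), some point has $z_{ic}>1$, so the network is not collapsed. This proves part 1. Part 2 is proved in Appendix C. ∎

### 5.4 Many Classes

Now let each $w_l$ have least norm subject to $z_{il}\ge1$ on $I_l$ and $z_{il}\le0$ elsewhere. These are $k$ quadratic problems with $|\Lambda|=1$. Put $\sigma=\sqrt{m/d}$, so that $k\sigma\to\tau^{-1/2}$. We have $\varepsilon=O(L^{-5})$, and Lemma 4.1 gives w.h.p.
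$$\theta_{iy_i}=O(L^{-5}),\qquad\theta_{il}=\sigma\gamma_{il}+O(L^{-4}/k)\quad(l\ne y_i).$$
By the projection formula, $z_{iy_i}=1$ and $z_{il}=-(\theta_{il})_-$ for $l\neq y_i$. Thus $\nu_W$ is collapsed.

Define $\lambda_i=\beta_{iy_i}/r_{y_i}$ and $\zeta=1/(k\sqrt m)$. Let $\phi_{il}=\theta_{il}/r_l$ for $l\ne y_i$, and $\phi_{iy_i}=0$. Then
$$\hat w_l=\sum_{i\in I_l}\lambda_ix_i-\sum_i(\phi_{il})_+x_i,\qquad \hat w_l^Tx_i=\frac{\mathbb 1(y_i=l)}{r_l}-(\phi_{il})_- . \tag{7}$$
From $r_c^2=\sum_i\beta_{ic}z_{ic}=\sum_{i\in I_c}\beta_{ic}$ we get $\sum_{i\in I_c}\lambda_i=r_c=\sqrt m\,(1+O(L^{-5}))$. Hence
$$\lambda_i=\frac{1+O(L^{-5})}{\sqrt m},\qquad\phi_{il}=\zeta\big(k\sigma\gamma_{il}+O(L^{-4})\big)\quad(l\ne y_i). \tag{8}$$
W.h.p. the averages of $\gamma_{il}$ and of $(\gamma_{il})_+$, taken over $l\neq y_i$ or over $i\in I_c$, are all within $O(L^{-4})$ of their means.

The certificates for the two problems differ in a single choice. Let $\psi(t)=t$ for regression and $\psi(t)=t_+$ for classification. Let $\bar\psi=k\sigma\,\mathbb E\psi(\gamma_{11})$. It equals zero in the first case and tends to $(2\pi\tau)^{-1/2}$ in the second. We have
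$$s_i:=\lambda_i-\sum_l\psi(\phi_{il})=\frac{1-\bar\psi+O(L^{-4})}{\sqrt m}. \tag{9}$$
Assume that $\lim\bar\psi<1$. For $i\in I_c$ and $l\ne c$, set
$$A_{il}=\psi(\phi_{il})+\frac{s_i}{\sum_{j\in I_c}s_j}\Big(\frac{r_c}{k-1}-\sum_{j\in I_c}\psi(\phi_{jl})\Big).$$
Summation gives the exact identities
$$\sum_lA_{il}=\lambda_i,\qquad\sum_{i\in I_c}A_{il}=\frac{r_c}{k-1}\quad(l\ne c), \tag{10}$$
which imply (i). The second term of $A_{il}$ equals $\zeta(1-\bar\psi+O(L^{-4}))$. Hence, for a constant $c_0>0$ and all $l\ne y_i$,
$$A_{il}\ge\psi(\phi_{il})+c_0\zeta,\qquad|A_{il}|+|\phi_{il}|\le C\sqrt L\,\zeta. \tag{11}$$
We also have, w.h.p.,
$$\|Av\|\le CL^{-4}\|v\|\qquad\text{for all }v\perp\mathbf 1. \tag{12}$$
Indeed, the matrix $(A_{il}-\zeta)$ is the sum of two matrices. The first has independent centered entries $\zeta(k\sigma\psi(\gamma_{il})-\bar\psi)$, and norm $O(\zeta\sqrt n)=O(k^{-1/2})$. The second has Frobenius norm $O(\zeta\sqrt{nk}\,L^{-4}+\zeta\sqrt{nL})=O(L^{-4})$, where the last term accounts for the entries $l=y_i$.

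**Proposition 2.** *For either choice of $\psi$ with $\lim\bar\psi<1$, condition (ii) holds w.h.p.*

The proof is in Appendix D.

**Proof of Theorem 5.2.** Part 1 follows from Lemma 5.3 with $\psi(t)=t$. If $\tau>1/(2\pi)$, we may take $\psi(t)=t_+$. Then $A\ge0$ by (11), and all margins equal one, so (iii) holds. This proves part 2.

Let $\tau<1/(2\pi)$. Since $K$ is invertible, there is a vector $w_0$ in the span of the inputs with $w_0^Tx_i=1$ for all $i$. For $t\ge0$, the network with weights $w_l+tw_0$ is feasible for (C). By (7) and (9) with $\psi(t)=t_+$, the derivative of its cost at $t=0$ is
$$\kappa\sum_l\hat w_l^Tw_0=\kappa\sum_is_i=\frac{\kappa n}{\sqrt m}\Big(1-\frac1{\sqrt{2\pi\tau}}+o(1)\Big)<0 .$$
Together with part 1, this proves part 3. ∎

## 6 CONCLUSION

We have located the dimension at which regression and classification select the same two-layer ReLU network, both for a fixed and for a growing number of classes. Above the threshold, the common solution has one neuron per class and is computed by a finite convex program.

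**Practice:** In this model, finer binning widens the range of dimensions in which the loss matters. It would be useful to test whether trained networks follow the predicted scale $kn$.

**Theory:** The crossover between the two theorems remains open, and we expect it near $k\asymp\log n$. So do the case $d\lesssim n$ and the convergence of gradient descent to the solutions found here.

# Appendix

## A PROOF OF LEMMA 4.1

Extend $\|\cdot\|_\omega$ to matrices by summing squares over rows. Then $\|(K-I)B\|_\omega\le\varepsilon\|B\|_\omega$ for every matrix $B$.

**Part 1.** As a function of $z$, the objective is $\langle z,K^{-1}z\rangle_\omega$. Optimality means
$$\langle\beta_j,v-z_j\rangle_\omega\ge0\qquad\forall v\in\mathcal D_j. \tag{13}$$
This says that $z_j$ is the projection of $\theta_j$. A projection and its residual are both 1-Lipschitz, and $0$ projects to $E_j$. Hence $\|z_j-E_j\|_\omega$ and $\|\beta_j-E_j\|_\omega$ are at most $\|\theta_j\|_\omega$. Finally, $\|\theta\|_\omega\le\varepsilon\|\beta\|_\omega\le\varepsilon(\|E\|_\omega+\|\theta\|_\omega)$, which gives $\|\theta\|_\omega\le C\varepsilon\sqrt m$.

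**Part 2.** Define $\theta^0_{il}=d^{-1}\sum_{j\in I_l\setminus\{i\}}g_i^Tg_j$. We compare it first with $\gamma$ and then with $\theta$.

*Coupling.* Draw the class sums $T_l\sim\mathcal N(0,n_lI_d)$ and standard Gaussian vectors $\tilde g_i$, all independently. Let $\bar g_c$ be the average of the $\tilde g_i$ over $I_c$. Then the vectors $g_i=T_{y_i}/n_{y_i}+\tilde g_i-\bar g_{y_i}$ have the required law. Let $\hat T$ have columns $T_l/\sqrt{n_ld}$, and put $\Gamma=\hat T^T\hat T$. The vectors $\gamma_i=\Gamma^{-1/2}\hat T^T\tilde g_i$ are independent standard Gaussians, independent of $\hat T$. For $i\in I_c$,
$$\theta^0_{il}=\sqrt{\frac{n_l}d}\,(\Gamma^{1/2}\gamma_i)_l+\Big[\sqrt{\frac{n_l}{n_c}}\,\Gamma_{cl}-\mathbb 1(c=l)\frac{\|g_i\|^2}d-\frac{\bar g_c^TT_l}d\Big].$$
By Gaussian and chi-square tail bounds, w.h.p. all brackets are $O(\sqrt{L/d})$. Also $\|\Gamma^{1/2}-I\|\le\varepsilon$ w.h.p. Conditioning on $\hat T$ shows that w.h.p. all entries of $(\Gamma^{1/2}-I)\gamma_i$ are $O(\varepsilon\sqrt L)$. Thus
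$$\big|\theta^0_{il}-\sqrt{n_l/d}\,\gamma_{il}\big|\le C\varepsilon\sqrt{mL/d}+C\sqrt{L/d}. \tag{14}$$

*Removing one point.* Let $\beta'$ solve the problem without point $i$, with $\beta'_i=0$, and put $z'=K\beta'$. Condition on the other points, whose Gram matrix we may assume to be within $\varepsilon$ of the identity. We have
$$z'_{il}-\theta^0_{il}=\frac1dg_i^T\sum_{j\ne i}(\beta'_{jl}-E_{jl})g_j+\frac1d\xi_i^T\sum_{j\ne i}\beta'_{jl}\xi_j .$$
By part 1, the first term is a centered Gaussian of variance $O(\varepsilon^2m/d)$. The second is $O(\sqrt{Lnm}/d)$ by Cauchy–Schwarz. A union bound over the points and the problems gives $|z'_{il}-\theta^0_{il}|\le C\varepsilon\sqrt{mL/d}$ w.h.p.

*Restoring the point.* Let $\Delta=\beta-\beta'$. Applying (13) to both solutions gives $\langle\Delta_j,(K\Delta)_j\rangle_\omega\le0$ for $j\ne i$. Summing over $j\neq i$ shows that these rows of $\Delta$ together have norm at most $\varepsilon\|\Delta\|_\omega$. Hence $\|\Delta\|_\omega\le2\|\beta_i\|_\omega$. Since $\theta_i-z'_i=((K-I)\Delta)_i$, we get
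$$\|\theta_i-z'_i\|_\omega\le2\varepsilon\|\beta_i\|_\omega\le2\varepsilon\big(\|E_i\|_\omega+\|\theta_i\|_\omega\big).$$
It follows that $\|\theta_i-z_i'\|\le C\varepsilon(\|E_i\|+\|z'_i\|)$. The previous two steps give $\|z'_i\|=O(\sqrt{mL/d})$. Adding the three errors completes the proof. ∎

## B PROOF OF PROPOSITION 1

We begin with a geometric fact. For a nonempty index set $I$ and a unit vector $w$, let $v_I=|I|^{-1/2}\sum_{i\in I}x_i$ and $p_I(w)=|I|^{-1/2}\sum_{i\in I}(w^Tx_i)_+$. Then
$$\|w-v_I\|^2\le8\big(1+\varepsilon-p_I(w)\big). \tag{15}$$
To see this, let $v'$ be the part of the sum $v_I$ over the indices with $w^Tx_i>0$, and let $f$ be their fraction in $I$. Write $p=p_I(w)=w^Tv'$. Then $p^2\le\|v'\|^2\le(1+\varepsilon)f$. Consequently $\|w-v'\|^2\le2+\varepsilon-2p$, and
$$\|v_I-v'\|^2\le(1+\varepsilon)(1-f)\le1+\varepsilon-p^2\le2+\varepsilon-2p .$$
The triangle inequality gives (15).

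By (4) and the estimate of $q_c$, the matrix $\alpha$ is within $O(\varepsilon)$, in Frobenius norm, of each of the matrices with rows
$$\frac{u_{y_i}}{\kappa^2\sqrt{n_{y_i}}}\qquad\text{and}\qquad\frac{s_iu_{y_i}}{\kappa^2}. \tag{16}$$
In particular, $G$ is $C$-Lipschitz. Fix a small constant $\Delta_0>0$, and write $h_i=(w^Tx_i)_+$.

**Far from the support.** Let $p_l=p_{I_l}(w)$, and let $p_c$ be the largest of these. We have $\|p\|^2\le\|h\|^2\le1+\varepsilon$. By the first approximation in (16),
$$\|G(w)\|^2=\|p\|^2-\frac{\sum_{l\ne l'}p_lp_{l'}}{k-1}+O(\varepsilon)\le\|p\|^2-\frac{\|p\|^2-p_c^2}{k-1}+O(\varepsilon)\le1-\frac{1-p_c}{k-1}+O(\varepsilon).$$
By (4), $\|v_{I_c}-\hat w_c\|=O(\varepsilon)$. So (15) gives $\|G(w)\|^2\le1-\operatorname{dist}(w)^2/(8k)+O(\varepsilon)$. This proves the claim when $\operatorname{dist}(w)\ge\Delta_0$.

**Near the support.** Let $\Delta=w-\hat w_c$ with $\|\Delta\|\le\Delta_0$. Write $G(w)=G_\parallel u_c/\kappa+G_\perp$ with $G_\perp\perp u_c$. For small $\Delta_0$ we have $G_\parallel\ge1/2$, and hence $\|G(w)\|\le G_\parallel+\|G_\perp\|^2$.

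Let $T=\sum_{i\notin I_c}s_ih_i$. Both $T$ and $G_\perp$ vanish at $w=\hat w_c$. Thus $T\le C\|\Delta\|$, and the second approximation in (16) gives
$$\|G_\perp\|\le T+C\varepsilon\|\Delta\| .$$
For the parallel part, recall that $b_{ic}\le0$ and $q_{y_ic}\ge1/k$ when $i\notin I_c$. Therefore
$$G_\parallel=\sum_i\alpha_{ic}h_i\le\sum_ib_{ic}h_i-\frac Tk\le1-\frac{\|\Delta\|^2}2+\sum_{i\in I_c}b_{ic}(w^Tx_i)_--\frac Tk .$$
We bound the remaining sum using
$$(t+x)_-\le x^2/(4t)\qquad(t>0). \tag{17}$$
For $i\in I_c\setminus\mathcal B$, we have $\beta_{ic}=z_{ic}-\theta_{ic}\le(2-\eta)z_{ic}$. Taking $t=z_{ic}/r_c$ and $x=\Delta^Tx_i$, these terms sum to at most $(2-\eta)(1+\varepsilon)\|\Delta\|^2/4$.

For $i\in I_c\cap\mathcal B$, we use $b_{ic}\le C/\sqrt n$ and $(w^Tx_i)_-\le|\Delta^Tx_i|$. These terms sum to at most $C\sqrt{|\mathcal B|/n}\,\|\Delta\|\le\eta\|\Delta\|^2/8+C|\mathcal B|/n$.

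Finally, $2T^2\le T/k$ for small $\Delta_0$. Altogether,
$$\|G(w)\|\le1-\big(\eta/8-O(\varepsilon)\big)\|\Delta\|^2+C|\mathcal B|/n .\qquad∎$$

## C PROOF OF THEOREM 5.1, PART 2

Let $\tau<2(k-1)\rho$, and number the classes so that $\rho_1=\rho$.

### C.1 THREE OR MORE CLASSES

We show that $\nu_W$ misses the regression targets at many points, and that no solution of (C) is far enough from $\nu_W$ to correct them all.

Let $\mathcal A$ be the set of $i\in I_1$ for which $\sqrt{n/d}\,\gamma_i$ lies in
$$\mathcal O=\Big\{\varphi:\ \sum_{l<k}\varphi_l>\rho^{-1/2}+\eta,\quad\varphi_k<-\eta\Big\}.$$
For $i\in\mathcal A$, inequality (5) with $M=[k-1]$ gives $z_{i1}\ge1+1/C$. Moreover $z_{ik}\le\theta_{ik}<0$, since $\beta_{ik}\le0$. The margin against class $k$ is thus at least $1+1/C$, and
$$\sum_i\|F_{\nu_W}(x_i)-u_{y_i}\|^2\ge|\mathcal A|/C. \tag{18}$$
For small $\eta$, formula (6), binomial concentration and Markov's inequality give, w.h.p.,
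$$|\mathcal A|\ge n^{1-\frac\tau{2(k-1)\rho}-O(\eta)},\qquad|\mathcal B|\le n^{1-\frac\tau{2\rho}+O(\eta)} .$$
As $k\ge3$, we can fix $\eta$ so that $|\mathcal A|\to\infty$ and $|\mathcal B|=o(|\mathcal A|)$.

Suppose that $\nu$ solves (C) and is feasible for (R). Write $d\nu=a(w)\,d|\nu|$ with $\|a\|=1$. By (1), $\|\nu\|_{TV}\le\|\nu_W\|_{TV}\le\int G^Ta\,d|\nu|$. It follows that
$$\int\big(\|a-G\|^2+1-\|G\|^2\big)\,d|\nu|\le0 .$$
Since $G$ is bounded, Proposition 1 yields
$$\int\big(\|a-G\|^2+\operatorname{dist}(w)^2\big)\,d|\nu|\le C\,\|\nu\|_{TV}\,|\mathcal B|/n .$$
If $\hat w_c$ is nearest to $w$, then $\|a-u_c/\kappa\|\le\|a-G\|+C\operatorname{dist}(w)$. Replace each pair $(w,a)$ by $(\hat w_c,u_c/\kappa)$. This gives a measure $\bar\nu=\sum_cm_cr_cu_c\delta_{\hat w_c}$. Using Cauchy–Schwarz and $\|\nu\|_{TV}=O(\sqrt n)$,
$$\Big(\sum_i\|u_{y_i}-F_{\bar\nu}(x_i)\|^2\Big)^{1/2}\le C\int\big(\|a-G\|+\operatorname{dist}(w)\big)\,d|\nu|\le C\sqrt{|\mathcal B|}.$$
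Class $c$ has at least $n_c/2$ pure points, and at these $F_{\bar\nu}=m_cu_c$. Hence $|m_c-1|\le C\sqrt{|\mathcal B|/n}$. The left side of (18) is therefore at most $C|\mathcal B|$, a contradiction. ∎

### C.2 TWO CLASSES

Here the bounds on $|\mathcal A|$ and $|\mathcal B|$ have the same leading exponent. We use instead the extension step of Stewart et al. (2023): a solution for part of the data that satisfies the remaining constraints solves the full problem.

For $i\in I_1$, choose a solution of (C) with point $i$ removed, as a measurable function of the other points. Condition on these points, as in Appendix A. Projecting output weights onto $\mathbf 1^\perp$, or input weights onto the span of the remaining inputs, preserves the margins and does not increase the cost. We may therefore write the solution as $u_1(\nu_1-\nu_2)$, where $\nu_1,\nu_2\ge0$ are mutually singular and supported in that span.

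Let $I'_c=I_c\setminus\{i\}$, $n'_c=|I'_c|$ and $v_c=v_{I'_c}$. Summing the constraints over a class gives $\int p_{I'_c}\,d\nu_c\ge\sqrt{n'_c}$. The choice $z=E$ bounds the total mass of $\nu_1+\nu_2$ by $\sum_c\sqrt{n'_c/(1-\varepsilon)}$. Since $p_{I'_c}\le1+\varepsilon$, the mass of $\nu_c$ is $\sqrt{n_c'}\,(1+O(\varepsilon))$, and $\int(1+\varepsilon-p_{I'_c})\,d\nu_c=O(\varepsilon\sqrt n)$. By (15) and Cauchy–Schwarz,
$$\int\|w-v_c\|\,d\nu_c=O(\sqrt{\varepsilon n}).$$
The margin at $x_i$ differs from $\sqrt{n'_1}(v_1^Tx_i)_+-\sqrt{n'_2}(v_2^Tx_i)_+$ by at most
$$\sum_{c=1,2}\Big(\int|(w-v_c)^Tx_i|\,d\nu_c+C\varepsilon\sqrt n\,|v_c^Tx_i|\Big).$$
For $v$ in the span of the other inputs, the coordinates $\xi_i$ contribute $O(\|v\|\sqrt{nL}/d)=O(\|v\|/\sqrt d)$ to $v^Tx_i$. As a function of $g_i$, the last display therefore has mean and Lipschitz constant $O(\sqrt{\varepsilon/L})$. By Gaussian concentration, w.h.p. it is $O(\sqrt\varepsilon)$ for all $i$ at once.

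Also $\sqrt{n_c'}\,v_c^Tx_i=\theta^0_{ic}+o(1)$. By (14), the margin at $x_i$ is
$$\sqrt{n_1/d}\,(\gamma_{i1})_+-\sqrt{n_2/d}\,(\gamma_{i2})_++o(1).$$
Since $\tau<2\rho$, formula (6) provides, for small $\eta$, a point $i\in I_1$ with $\sqrt{n_1/d}\,\gamma_{i1}>1+\eta$ and $\gamma_{i2}<0$. The solution computed without this point has margin greater than one on it. It therefore solves (C) and is infeasible for (R). ∎

## D PROOF OF PROPOSITION 2

The argument of Appendix B does not apply here. A neuron shared by two classes loses only about $1/k$ in the dual constraint, which can be much less than $\varepsilon$. We therefore expand around positive combinations of the $\hat w_c$.

For nonzero $a\perp\mathbf 1$ and any $w$, we will bound
$$Q=2\kappa\,a^TG(w)-\|w\|^2 .$$

### D.1 SEPARATING THE LARGE COORDINATES

Define
$$P=\|a_+\|_1,\qquad J=\{c:a_c>PL^2/k\},\qquad P_J=\sum_{c\in J}a_c,\qquad\bar a=\frac{P_J}{k-|J|}.$$
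Then $|J|\le k/L^2$ and $\bar a\le2P/k$. Write $a+\bar a\mathbf 1=p/\kappa^2+v$, where $p\ge0$ is supported on $J$ and $v$ is supported off $J$. The choice of $\bar a$ gives $v\perp\mathbf 1$ and $P_J\le\|p\|_1\le2P$.

Put $R_c=\|p\|_1-p_c$ and $R=\sum_cp_cR_c$. Expanding the square gives
$$\kappa^2\|a\|^2=\|p\|^2-\frac R{k-1}+\kappa^2\|v\|^2. \tag{19}$$
Moreover,
$$p_c\ge\frac{L^2\|p\|_1}{4k}\quad(c\in J),\qquad\text{and hence}\qquad\sum_{c\in J}R_c^2\le\frac{4kR}{L^2}. \tag{20}$$

Let $\bar w=\sum_cp_c\hat w_c$, $\mu_i=p^T(\phi_i)_+$ and $t_i=p^T(\phi_i)_-$. By (7), $\bar w=\sum_iB_ix_i$ and $\bar w^Tx_i=Z_i$, where
$$B_i=\lambda_ip_{y_i}-\mu_i,\qquad Z_i=p_{y_i}/r_{y_i}-t_i .$$
Define also $Y_i=w^Tx_i$ and
$$D_i=\kappa^2\alpha_i^Ta-B_i=\mu_i-A_i^Tp+\kappa^2\alpha_i^Tv .$$
Using $(Y_i)_+=Y_i+(Y_i)_-$, we obtain the identity
$$Q=\|\bar w\|^2-\|w-\bar w\|^2+2\sum_i\big(B_i(Y_i)_-+D_i(Y_i)_+\big).$$
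Let $\chi=1-L^{-4}$. Since $\|\bar w\|^2=\sum_iB_iZ_i$ and $\varepsilon=O(L^{-5})$,
$$Q\le\sum_iQ_i-\frac{\|w-\bar w\|^2}{2L^4},\qquad Q_i=B_iZ_i+2B_i(Y_i)_-+2D_i(Y_i)_+-\chi(Y_i-Z_i)^2. \tag{21}$$

### D.2 CLASSES IN $J$

Let $i\in I_c$ with $c\in J$. By (11) and (20),
$$\mu_i+t_i+|A_i^Tp|\le C\sqrt L\,\zeta R_c=o(p_c/\sqrt m).$$
So $B_i$ and $Z_i$ both equal $(1+o(1))p_c/\sqrt m$. By (17), $2B_i(Y_i)_-\le0.6(Y_i-Z_i)^2$. Also $2D_i((Y_i)_+-Z_i)\le4D_i^2+0.25(Y_i-Z_i)^2$. Hence
$$Q_i\le(B_i+2D_i)Z_i+4D_i^2 .$$
Here $\alpha_i^Tv=-A_i^Tv$, and by (10) this sums to zero over $I_c$. Using (10) again,
$$\sum_{i\in I_c}Q_i\le p_c^2-\frac{2p_cR_c}{k-1}+p_c\sum_{i\in I_c}\Big(\frac{\mu_i}{r_c}-\lambda_it_i\Big)+\frac{CLR_c^2}{k^2}+C\sum_{i\in I_c}(A_i^Tv)^2 .$$
The middle sum equals $r_c^{-1}\sum_{i\in I_c}(p^T\phi_i+\theta_{ic}t_i)$. By (8), the bound on class averages of $\gamma$, and $\theta_{ic}=O(L^{-5})$, it is $O(L^{-4}R_c/k)$. Summing over $c\in J$ with (12) and (20) gives
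$$\sum_{y_i\in J}Q_i\le\|p\|^2-(2-o(1))\frac Rk+CL^{-8}\|v\|^2. \tag{22}$$

### D.3 CLASSES OUTSIDE $J$

Now $B_i=-\mu_i$ and $Z_i=-t_i$. Let
$$\Psi_i=\min_{s\ge0}\big(2\mu_is+(t_i-s)^2\big)=t_i^2-(t_i-\mu_i)_+^2 .$$
Treating $Y_i\le0$ and $Y_i\ge0$ separately gives
$$Q_i\le\mu_it_i-\chi\Psi_i+\chi^{-1}(D_i-\chi t_i)_+^2. \tag{23}$$

**The first two terms cancel on average.** We claim that w.h.p., uniformly in $a$,
$$\sum_{y_i\notin J}(\mu_it_i-\chi\Psi_i)=o(R/k). \tag{24}$$
If $|J|\le1$, every term is zero. Otherwise $R\ge\|p\|_1^2/k$ by (20).

For $\phi\in\mathbb R^k$, put $\mu=p^T\phi_+$, $t=p^T\phi_-$ and $H_p(\phi)=\min(\mu,t)\,(\mu-t)$. Then $\mu_it_i-\Psi_i=H_p(\phi_i)$. The function $H_p$ is odd, and
$$|H_p(\phi)|\le\mu t\le R\|\phi\|_\infty^2 .$$
Its derivatives in $\mu$ and $t$ are bounded in absolute value by $t$ and $\mu$ respectively. So $|\partial H_p/\partial\phi_c|\le p_cR_c\|\phi\|_\infty$, and the gradient has $\ell_1$-norm at most $R\|\phi\|_\infty$.

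Recall that $n\zeta^2=1/k$. We make three changes to the sum in (24).

- Replacing $\chi$ by one costs $O(L^{-3}R/k)$, since $0\le\Psi_i\le2\mu_it_i$.
- Replacing $\phi_i$ by $\zeta k\sigma\gamma_i$ costs $O(L^{-3}R/k)$, by (8) and the gradient bound. Only the coordinates in $J$ are involved.
- Adding the at most $n/L^2$ rows with $y_i\in J$ costs $O(L^{-1}R/k)$.

It remains to show that $|\sum_{i=1}^nH_p(\gamma_i)|\le2nR/L$ for all $p\ge0$ with $\|p\|_1=1$ and $R\ge1/k$. Condition on $\max|\gamma_{il}|\le3\sqrt L$, which preserves independence and symmetry. For fixed $p$, Hoeffding's inequality bounds the probability of exceeding $nR/L$ by $2\exp(-n/(CL^4))$. The simplex has an $\ell_1$-net of mesh $n^{-2}$ and size $e^{O(kL)}$. Since $n/L^4\ge kL^6$, a union bound covers this net. Both $H_p(\gamma_i)$ and $R$ are $O(L)$-Lipschitz in $p$, which extends the bound from the net. This proves (24).

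**The last term is contracted.** By (11) and $\psi(t)\ge t$, we have $\mu_i-A_i^Tp\le t_i-c_0\zeta\|p\|_1$. Also $(1-\chi)t_i=o(\zeta\|p\|_1)$. Therefore
$$D_i-\chi t_i\le\kappa^2\lambda_iv_{y_i}-\tfrac12c_0\zeta\|p\|_1-\kappa^2A_i^Tv .$$
By (8) and (12),
$$\Big(\sum_{y_i\notin J}(D_i-\chi t_i)_+^2\Big)^{1/2}\le\Big\|\Big(v-\frac{c_0\|p\|_1}{2k}\mathbf 1\Big)_+\Big\|+CL^{-4}\|v\| .$$
The first term on the right is at most $(1-1/(CL^2))\|v\|$. To see this, note that $v_l\le2PL^2/k$ for all $l$, and distinguish two cases.

- If $P_J\ge P/2$, the shift is at least $c_0P/(4k)$. It multiplies each positive coordinate by at most $1-c_0/(8L^2)$.
- If $P_J<P/2$, then $\|v_-\|_1=\|v_+\|_1\ge P/2$. Hence $\|v_+\|^2\le4L^2\|v_-\|_1^2/k\le4L^2\|v_-\|^2$, and so $\|v_+\|^2\le(1-1/(5L^2))\|v\|^2$.

Combining this with (23) and (24),
$$\sum_{y_i\notin J}Q_i\le o(R/k)+\Big(1-\frac1{CL^2}\Big)\|v\|^2. \tag{25}$$

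### D.4 THE CASE OF EQUALITY

Combine (19), (21), (22) and (25), using $\kappa^2\ge1-L^{-10}$. For all nonzero $a\perp\mathbf 1$ and all $w$,
$$Q\le\kappa^2\|a\|^2-\frac R{2k}-\frac{\|v\|^2}{CL^2}-\frac{\|w-\bar w\|^2}{2L^4}.$$
Suppose that $\|w\|=1$ and $\|G(w)\|\ge1$. Taking $a=G(w)/\kappa$ gives $Q=2\|G(w)\|^2-1\ge\kappa^2\|a\|^2$. Hence $R=0$, $v=0$ and $w=\bar w$. Since $a\ne0$, the set $J$ has exactly one element $c$, and so $w=\hat w_c$. This is condition (ii). ∎
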